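\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Fixed point and equilibrium results for a class of correspondences whose values are unions of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patriche proved a collective fixed point theorem for almost w-lower semicontinuous correspondences whose closed enlargements take nonempty convex values in compact convex metrizable subsets of Hausdorff locally convex spaces. We show that these subsets need only be compact, and that the convex values can be replaced by nonempty unions of $m$ compact convex sets with no reduced rational cohomology in degrees at most $m-3$. Such values may be spheres. In particular, a continuous correspondence from a nonempty compact convex subset of such a space into itself has a fixed point if its values are nonempty connected unions of three compact convex sets. For continuous correspondences the bound $m-3$ is optimal for every $m\geq3$; under upper semicontinuity alone it must be raised to $m-2$. As applications we obtain equilibria of abstract economies and multiobjective games whose approximate best replies have this form, under semicontinuity assumptions and provided that local optima are global.
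\end{abstract}

\section{Introduction}

In \cite{Nash} J. Nash deduced the existence of equilibrium from the fixed point theorem for upper semicontinuous correspondences with convex values, and G. Debreu \cite{Debreu} treated games with constraints in a similar way. C. J. Himmelberg \cite{Him} proved that fixed point theorem for compact correspondences in locally convex spaces. X. Wu \cite{Wu} gave a lower semicontinuous counterpart for metrizable ranges. M. Patriche \cite{Pat} placed the assumptions on the closed enlargements $\overline{S^V}$ of a correspondence $S$, where $S^V(x)=(S(x)+V)\cap D$. Her main theorem requires these enlargements to be lower semicontinuous with nonempty convex values, and $D$ to be compact, convex and metrizable. C. Herv\'es-Beloso and M. Patriche \cite{HP} proved an upper semicontinuous version without metrizability. Later theorems for discontinuous correspondences, such as that of W. He and N. C. Yannelis \cite{HY} and its extension in \cite{Gen}, also assume convex values.

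S. Eilenberg and D. Montgomery \cite{EM} replaced convex values by acyclic ones; see E. G. Begle \cite{Begle} and S. Park \cite{Park} for the locally convex setting. Less is known when the values are not acyclic. B. O'Neill \cite{ON} treated continuous correspondences whose values have either one or $n$ acyclic components, with $n$ fixed. Correspondences whose acyclic components carry multiplicities are studied in \cite{HPS}. R. Connelly \cite{Con} allowed nonacyclic values over sets of small dimension. The spheric mappings of L. G\'orniewicz \cite{Gor} may have values which separate $\R^n$, under additional continuity assumptions on the enclosed regions. D. Miklaszewski \cite{Mik} allowed points and $(n-2)$-spheres in $\R^n$, for $n=3,4,5$, under Borsuk continuity, which is stronger than ordinary continuity.

In this paper we use the lower semicontinuity in Patriche's theorem to weaken its convexity assumption. The values may be nonempty unions of $m$ compact convex sets whose reduced cohomology vanishes in degrees at most $m-3$. This is no topological restriction for $m=2$, and it means connectedness for $m=3$. Lower semicontinuity is needed only where the value is not acyclic, and $D$ need not be convex or metrizable. The nonacyclic values may occur over a set of any dimension, may have any codimension, and may break open under arbitrarily small changes of the argument. We also determine all pairs $(m,k)$ for which continuous correspondences whose values are $k$-acyclic unions of $m$ compact convex sets always have fixed points: the condition is $k\geq m-3$.

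For $m=2$ and one continuous correspondence in finite dimension, the fixed point statement is a case of O'Neill's theorem. For $m\geq3$ it is, to our knowledge, new even in finite dimension. The main step is to show that a nonacyclic value, which may be cut into $m$ convex sets in many ways, determines a matching between the members of any two such decompositions. This step builds on the theorem of J. Lehel and G. T\'oth \cite{LT} that the hollow enclosed by $d+1$ convex sets in $\R^d$ has a simplex as its closed convex hull. We then average over the $m$ members. The idea of averaging comes from the theory of weighted maps \cite{Darbo,ON,HPS}.

Notation, definitions and quoted results are collected in Section 2. In Section 3 we prove the fixed point theorem and give the counterexamples. Section 4 deals with abstract economies and Section 5 with multiobjective games.

\section{Preliminaries and notation}

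All topological spaces, including locally convex spaces, are Hausdorff. We write $\co A$ and $\cl A$ for the convex hull and the closure of $A$. For a correspondence $T:X\to2^Y$, we denote its graph by $\Gr T$, and by $\overline T$ the correspondence whose graph is the closure of $\Gr T$ in $X\times Y$. We say that $T$ \emph{contains} $F$ if $F(x)\subset T(x)$ for all $x$.

The correspondence $T$ is \emph{lower semicontinuous} (l.s.c.) at $x$ if every open set that meets $T(x)$ meets $T(y)$ for all $y$ near $x$. It is \emph{upper semicontinuous} (u.s.c.) at $x$ if every open set that contains $T(x)$ contains $T(y)$ for all $y$ near $x$. It is \emph{continuous} if it is both at every point. When $Y$ is compact, $T$ has a closed graph if and only if it is u.s.c. with closed values.

Let $Y$ be a subset of a locally convex space $E$ and let $D\subset Y$ be compact. For $S:X\to2^Y$ and a neighbourhood $V$ of $0$, put $S^V(x)=(S(x)+V)\cap D$. Following \cite{Pat}, $S$ is \emph{almost w-lower semicontinuous with respect to $D$} if $\overline{S^V}$ is l.s.c. for all $V$ in some basis of open symmetric neighbourhoods of $0$.

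\begin{lemma}[cf. {\cite[Lemma 1]{Pat}}]\label{closure}
If $\beta$ is a basis of neighbourhoods of $0$, then $\bigcap_{V\in\beta}\overline{S^V}(x)\subset\overline S(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
If $y\notin\overline S(x)$, then $N\times(y+W)$ misses $\Gr S$ for some neighbourhoods $N$ of $x$ and $W$ of $0$. Take $V\in\beta$ with $V-V\subset W$. Then $N\times(y+V)$ misses $\Gr S^V$.
\end{proof}

The result to be extended is the following.

\begin{theorem}[{\cite[Theorem 2]{Pat}}]\label{old}
For each $i$ in an index set $I$, let $X_i$ be a nonempty convex subset of a locally convex space $E_i$, let $D_i\subset X_i$ be nonempty, compact, convex and metrizable, and let $S_i,T_i:X=\prod_{j\in I}X_j\to2^{X_i}$ satisfy:

1) $T_i$ contains $\overline{S_i}$;

2) $S_i$ is almost w-lower semicontinuous with respect to $D_i$, and $\overline{S_i^V}$ has nonempty convex values for every open absolutely convex neighbourhood $V$ of $0$ in $E_i$.

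Then some $x^*\in\prod_{i\in I}D_i$ satisfies $x_i^*\in T_i(x^*)$ for all $i\in I$.
\end{theorem}

\begin{remark}\label{kak}
Under these assumptions, the intersection of the correspondences $\overline{S_i^V}$ over all open absolutely convex $V$ has a closed graph and nonempty convex values in $D_i$. By Lemma \ref{closure} it is contained in $T_i$. So lower semicontinuity is not needed as long as the values are convex; compare \cite[Theorem 3.1]{HP}.
\end{remark}

We denote by $H^*$ the \v Cech cohomology with rational coefficients, and by $\tilde H^*$ its reduced form. On compact spaces $H^*$ is homotopy invariant and agrees with the cohomology of the constant sheaf $\Q$. A compact set $A$ is \emph{$k$-acyclic} if it is nonempty and $\tilde H^j(A)=0$ for $0\leq j\leq k$. For $k<0$ this just means that $A\neq\emptyset$. The set is \emph{acyclic} if it is $k$-acyclic for all $k$. We use two classical results.

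\begin{proposition}[Leray's nerve theorem, {\cite[II.5.2]{God}}]\label{nerve}
A union of finitely many compact convex sets has the same cohomology as the nerve of the family.
\end{proposition}

\begin{proposition}[Vietoris--Begle theorem, {\cite[II.11]{Bre}}]\label{VB}
Let $\pi:Y\to Z$ be a continuous surjection of compact spaces with $H^j(\pi^{-1}(z))=0$ for all $j>0$ and $z\in Z$. Then there is a natural isomorphism $H^*(Y)\cong H^*(Z;\pi_*\Q)$, under which $\pi^*$ is induced by the canonical sheaf map $\Q\to\pi_*\Q$. If all fibres are acyclic, $\pi^*$ is an isomorphism.
\end{proposition}

Here the sections of $\pi_*\Q$ over an open set $W$ are the locally constant functions $\pi^{-1}(W)\to\Q$. The next lemma is well known; its last assertion is the intersection theorem of Klee and Berge.

\begin{lemma}\label{top}
Let $m\geq2$ and let $A=C_1\cup\dots\cup C_m\neq\emptyset$, where the $C_j$ are compact, convex and possibly empty. Then $\tilde H^j(A)=0$ for $j\geq m-1$. Moreover, $\tilde H^{m-2}(A)\neq0$ if and only if any $m-1$ of the sets have a common point while all $m$ do not. In particular, if $A$ is convex and any $m-1$ of the sets have a common point, then all of them do.
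\end{lemma}

\begin{proof}
The nerve is a nonempty subcomplex of the simplex with $m$ vertices. This simplex is acyclic, its boundary is an $(m-2)$-sphere, and a nonempty proper subcomplex of the boundary has no reduced cohomology in degrees $\geq m-2$. Apply Proposition \ref{nerve}.
\end{proof}

We now introduce the sets and correspondences used in this paper. Repetitions are allowed when we speak of a union of $m$ sets.

\begin{definition}
The class $\cU(m,k)$ consists of the $k$-acyclic unions of $m$ compact convex sets. For $m\geq2$, an \emph{$m$-shell} is a nonempty union $A$ of $m$ compact convex sets with $\tilde H^{m-2}(A)\neq0$.
\end{definition}

The boundary of an $(m-1)$-simplex is an $m$-shell. By Lemma \ref{top}, every member of $\cU(m,m-3)$ is either acyclic or an $m$-shell.

\begin{definition}
Let $A$ be a nonempty finite union of compact convex sets, and let $\gamma(A)$ be the least number of such sets needed. A \emph{decomposition} of $A$ is a $\gamma(A)$-tuple of compact convex sets with union $A$. A \emph{piece} of $A$ is a member of some decomposition.
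\end{definition}

By Lemma \ref{top}, $\gamma(A)=m$ for every $m$-shell $A$.

\begin{definition}\label{reg}
Let $X$ be a topological space and $D$ a compact subset of a locally convex space. A correspondence $F:X\to2^D$ with a closed graph and nonempty values is \emph{shell-regular} if, for every $x$ such that $F(x)$ is not acyclic, there is $m\geq2$ such that:

1) $F(x)$ is an $m$-shell;

2) $F(y)$ is a union of $m$ compact convex sets for all $y$ near $x$;

3) $F$ is l.s.c. at $x$.
\end{definition}

\begin{remark}\label{cases}
The number $m$ may depend on $x$. A correspondence into $D$ with a closed graph is shell-regular if its values are acyclic, and also if it is l.s.c. with values in a fixed class $\cU(m,m-3)$. If $F$ is shell-regular and $\varphi$ is a continuous map into $X$, then $F\circ\varphi$ is shell-regular.
\end{remark}

The next example shows that a shell-regular correspondence need not contain a correspondence with a closed graph and nonempty convex values. By Remark \ref{kak}, Theorem \ref{old} does not apply to $T=F$ in this example, whatever $S$ is chosen.

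\begin{example}\label{roots}
Let $m\geq2$ and let $X$ be the closed unit polydisc of $\mathbb C^m$. For $x\in X$, the roots $w_1,\dots,w_m$ of $w^m+x_1w^{m-1}+\dots+x_m$ have modulus less than $2$. Put
\[
p(w)=\bigl(w/2,(w/2)^2,\dots,(w/2)^m\bigr),\qquad
F(x)=\bigcup_{j=1}^m\co\{p(w_l):l\neq j\}.
\]
Then $F:X\to2^X$ is continuous. If the roots are distinct, $F(x)$ is the boundary of an $(m-1)$-simplex. Otherwise it is convex. Hence $F$ is shell-regular.

Let $m$ be a prime power, and suppose that $F$ contains a correspondence $G$ with a closed graph and nonempty convex values. Let $\Omega$ be the space of $m$-tuples of distinct points of an open disc about $0$, so small that each $w\in\Omega$ is the tuple of roots of some $x(w)\in X$. Take the barycentric coordinates of the points of $G(x(w))$ with respect to $p(w_1),\dots,p(w_m)$, and subtract $(1/m,\dots,1/m)$. This gives a compact convex set $G'(w)\subset L\setminus\{0\}$, where $L=\{t\in\R^m:\sum t_j=0\}$. The correspondence $G'$ is u.s.c. and equivariant under permutations. Separation and a partition of unity give a continuous map $a:\Omega\to L$ with $\langle a(w),t\rangle>0$ for all $t\in G'(w)$. Averaging over permutations makes $a$ equivariant and preserves this inequality. Then $a/|a|$ is an equivariant map from $\Omega$ to the unit sphere of $L$. No such map exists when $m$ is a prime power \cite[Theorem 1.2, with $d=2$]{BZ}.
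\end{example}

Finally, let $\mathcal H$ be the space of nonempty compact subsets of $D$ with the Vietoris topology. It is compact, the union map $\mathcal H^m\to\mathcal H$ is continuous, and the union of a compact subfamily of $\mathcal H$ is compact \cite{Mic}. The convex members of $\mathcal H$ form a closed subspace, which we denote by $\cK$.

\begin{lemma}\label{near}
Let $F:X\to2^D$ have a closed graph and nonempty values, and let $F$ be l.s.c. at $x$. Suppose that an open set $\mathcal R\subset\cK^m$ contains all $m$-tuples with union $F(x)$. Then, for all $y$ near $x$, it contains all $m$-tuples with union $F(y)$.
\end{lemma}

\begin{proof}
The unions of the tuples in $\cK^m\setminus\mathcal R$ form a compact subset of $\mathcal H$ to which $F(x)$ does not belong. As a map into $\mathcal H$, $F$ is continuous at $x$.
\end{proof}

\section{A fixed point theorem for nonconvex values}

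Our main result is the following extension of Theorem \ref{old}.

\begin{theorem}\label{main}
For each $i$ in an index set $I$, let $X_i$ be a nonempty convex subset of a locally convex space $E_i$, let $D_i\subset X_i$ be nonempty and compact, and let $S_i,T_i:X=\prod_{j\in I}X_j\to2^{X_i}$ satisfy:

1) $T_i$ contains $\overline{S_i}$;

2) for every $V$ in some basis $\beta_i$ of neighbourhoods of $0$ in $E_i$, the correspondence $\overline{S_i^V}:X\to2^{D_i}$ contains a shell-regular correspondence.

Then some $x^*\in\prod_{i\in I}D_i$ satisfies $x_i^*\in T_i(x^*)$ for all $i\in I$.
\end{theorem}

The proof needs five lemmas, in which $D$ is a compact subset of a locally convex space $E$. The simplex in the first lemma is the one that Lehel and T\'oth \cite{LT} attach to a hollow, taken here in a finite-dimensional section. We construct it directly, and we show that it serves all decompositions at once.

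\begin{lemma}\label{rigid}
Let $A\subset D$ be an $m$-shell. There is an $(m-1)$-simplex $Q$, with vertices $q_1,\dots,q_m$ and facets $Q_j=\co\{q_l:l\neq j\}$, such that:

1) every decomposition of $A$ can be numbered as $(C_1,\dots,C_m)$ so that $Q_j\subset C_j$ and $q_j\notin C_j$ for all $j$;

2) the union $U_j$ of all pieces of $A$ that contain $Q_j$ is compact, and $U_1\cap\dots\cap U_m=\emptyset$;

3) for each $j$ there is $z_j\in Q_j$ such that $z_j\notin U_l$ for all $l\neq j$.
\end{lemma}

\begin{proof}
Fix a decomposition $(C_1,\dots,C_m)$. By Lemma \ref{top}, the sets $K_j=\bigcap_{l\neq j}C_l$ are nonempty and $\bigcap_lC_l=\emptyset$.

Take any points $p_j\in K_j$ and put $\Pi=\co\{p_1,\dots,p_m\}$. Then $\Pi\not\subset A$, since otherwise the last assertion of Lemma \ref{top} would give a point common to all the sets $\Pi\cap C_j$. The convex hull of any $m-1$ of the points $p_j$ lies in $A$. By Carath\'eodory's theorem, the points $p_j$ are therefore affinely independent.

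Fix one such simplex $\Pi$. By compactness, we can choose $q_j\in K_j\cap\Pi$ so that $Q=\co\{q_1,\dots,q_m\}$ has the least $(m-1)$-dimensional volume. By the preceding paragraph this volume is positive and $Q\not\subset A$. Since $Q_j\subset C_j$, the relative boundary $\partial Q$ lies in $A$. We claim that
\begin{equation}\label{vertex}
q_j\in\cl(Q\setminus A)\qquad(j=1,\dots,m).
\end{equation}
Suppose that this fails, say for $j=1$. Since $q_1\notin C_1$, for small $t>0$ the simplex $\tau$ with vertices $r_j=(1-t)q_1+tq_j$, $j\geq2$, lies in $A\setminus C_1$. So $\tau$ is covered by $C_2,\dots,C_m$. Also $r_j\in C_l$ whenever $l\neq1,j$. Hence $\tau$ contains a point of $K_1$: this is immediate for $m=2$, and follows from Lemma \ref{top} for $m\geq3$. Replacing $q_1$ by this point multiplies the volume by $1-t$, contrary to minimality. This proves \eqref{vertex}.

1) Radial projection from a relative interior point of $Q$ gives the following fact:
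\begin{equation}\label{retract}
\text{if $B$ is compact and }\partial Q\subset B\subsetneq Q,\text{ then }\tilde H^{m-2}(B)\neq0.
\end{equation}
Let $(C_1',\dots,C_m')$ be any decomposition of $A$; its members have no common point. By \eqref{retract} for $B=A\cap Q$ and Lemma \ref{top}, there are points $p_j'\in Q\cap\bigcap_{l\neq j}C_l'$. Let $\Pi'$ be their convex hull. The nerve of the family $C_1'\cap Q,\dots,C_m'\cap Q,\Pi'$ is a cone whose apex corresponds to $\Pi'$. Thus $(A\cap Q)\cup\Pi'$ is acyclic, and by \eqref{retract} it equals $Q$. So $Q\setminus A\subset\Pi'$, and \eqref{vertex} gives $\Pi'=Q$. The points $p_j'$ are therefore the vertices of $Q$, and after renumbering $p_j'=q_j$. Then $Q_j\subset C_j'$, and $q_j\notin C_j'$ because $\bigcap_lC_l'=\emptyset$.

2) The decompositions of $A$ form a closed subset of $\cK^m$. Hence the pieces containing $Q_j$ form a compact family, and $U_j$ is compact.

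Let $(f_j)$ be a partition of unity on $A$ subordinate to the open cover $(A\setminus C_j)$, and put $f(y)=\sum_jf_j(y)q_j$. Then $f(C_j)\subset Q_j$. So $f$ maps $A$ into $\partial Q$ and each facet into itself, and $f|_{\partial Q}$ is homotopic to the identity of $\partial Q$. Suppose that $p\in\bigcap_jU_j$. For each $j$ some piece contains both $p$ and $Q_j$, so all segments from $p$ to $\partial Q$ lie in $A$. The inclusion $\partial Q\to A$ is then null-homotopic. Composing with $f$ shows that the sphere $\partial Q$ is contractible, which is false.

3) Choose $h\in Q\setminus A$, and let $z_j$ be the point at which the ray from $q_j$ through $h$ meets $Q_j$. A piece containing $Q_l$, with $l\neq j$, contains $q_j$ but not $h$. Being convex, it does not contain $z_j$.
\end{proof}

In the next three lemmas, $Z$ is a compact metrizable space, $F:Z\to2^D$ is shell-regular, and $\Sigma$ is the set of points at which the value of $F$ is not acyclic.

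\begin{lemma}\label{local}
Let $x\in\Sigma$ and $m=\gamma(F(x))$. There are an open neighbourhood $N_x$ of $x$, pairwise disjoint open sets $\cO_{x,1},\dots,\cO_{x,m}\subset\cK$, and correspondences $G_{x,j}:N_x\to2^D$ with closed graphs and nonempty convex values, such that:

1) for $y\in N_x$, we have $\gamma(F(y))=m$, and every decomposition of $F(y)$ has exactly one member in each $\cO_{x,j}$;

2) for $y\in N_x$, every piece of $F(y)$ that belongs to $\cO_{x,j}$ contains $G_{x,j}(y)$;

3) if $C_j\in\cO_{x,j}$ for $j=1,\dots,m$, then $\bigcap_jC_j=\emptyset$;

4) with the notation of Lemma \ref{rigid} for $A=F(x)$, a piece of $F(x)$ belongs to $\cO_{x,j}$ if and only if it does not contain $q_j$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{rigid} to $F(x)$. Since $D$ is normal, there are sets $\Omega_j\supset U_j$, open in $D$, such that $\bigcap_j\Omega_j=\emptyset$ and $z_j\notin\cl\Omega_l$ for $l\neq j$. Choose a closed convex neighbourhood $B_j$ of $z_j$ in $E$ that misses every $\Omega_l$ with $l\neq j$. Put
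\[
\cO_{x,j}=\{C\in\cK: C\subset\Omega_j,\ C\cap\intr B_j\neq\emptyset\}.
\]
These sets are open and pairwise disjoint, and they satisfy 3). A piece of $F(x)$ containing $Q_j$ belongs to $\cO_{x,j}$. Together with part 1) of Lemma \ref{rigid}, this gives 4).

Let $\mathcal R\subset\cK^m$ be the open set of tuples having one member in each $\cO_{x,j}$. It contains all decompositions of $F(x)$. By Definition \ref{reg} and Lemma \ref{near}, there is an open neighbourhood $N_x$ of $x$ such that, for $y\in N_x$, some tuple in $\cK^m$ has union $F(y)$ and all such tuples lie in $\mathcal R$. No tuple in $\mathcal R$ has a repeated member, so $\gamma(F(y))=m$. This proves 1).

Put $G_{x,j}(y)=F(y)\cap B_j$. This correspondence has a closed graph. If a decomposition of $F(y)$ is numbered so that $C_l\in\cO_{x,l}$ for all $l$, then $C_j$ is its only member meeting $B_j$. Hence $G_{x,j}(y)=C_j\cap B_j$, which is nonempty, convex and contained in $C_j$.
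\end{proof}

By a finite covering we mean a surjective covering map with finite fibres. The number of sheets is only required to be locally constant.

\begin{lemma}\label{cover}
There are an open set $O\supset\Sigma$, a finite covering $\pi:\tilde O\to O$, and a correspondence $G:\tilde O\to2^D$ with a closed graph and nonempty convex values, such that $G(e)\subset F(\pi(e))$ for all $e\in\tilde O$.
\end{lemma}

\begin{proof}
For $x\in\Sigma$ and $y\in N_x$, let $\cP_{x,j}(y)$ be the set of pieces of $F(y)$ that belong to $\cO_{x,j}$. These classes are nonempty and partition the set of pieces of $F(y)$. We say that $x,x'\in\Sigma$ \emph{agree at} $y\in N_x\cap N_{x'}$ if there is a permutation $s$ such that
\[
\cP_{x,s(j)}(y')=\cP_{x',j}(y')\quad\text{for all $j$ and all $y'$ near $y$}.
\]
For fixed $y$ this is an equivalence relation, and for fixed $x,x'$ it holds on an open set of points $y$.

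We first show that $x$ and $w$ agree at $w$ whenever $w\in\Sigma\cap N_x$. Both values have the same number $m=\gamma(F(w))$. Let $q_1,\dots,q_m$ be the vertices attached to $F(w)$, and fix $j$. By part 3) of Lemma \ref{local} for $x$, there is an index $s(j)$ such that no member of $\cP_{x,s(j)}(w)$ contains $q_j$. By part 4) for $w$, we get $\cP_{x,s(j)}(w)\subset\cP_{w,j}(w)$. Both partitions have $m$ nonempty classes, so $s$ is a permutation and these inclusions are equalities. Thus every decomposition of $F(w)$ has one member in each of the open sets $\cO_{x,s(j)}\cap\cO_{w,j}$. By Lemma \ref{near}, the same holds for $F(y')$ when $y'$ is near $w$. This is the required agreement. It follows that any $x,x'\in\Sigma$ agree at every point of $\Sigma\cap N_x\cap N_{x'}$.

We now glue as in the usual extension argument for sections of a sheaf \cite[II.3.3]{God}. The open set $N=\bigcup_{x\in\Sigma}N_x$ is metrizable. Take a partition of unity $(\lambda_x)_{x\in\Sigma}$ on $N$ whose supports $L_x\subset N_x$ form a locally finite closed cover of $N$. For $y\in N$, the set $J(y)=\{x:y\in L_x\}$ is finite and nonempty, and $J(y')\subset J(y)$ for $y'$ near $y$. Hence
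\[
O=\{y\in N:\text{any two members of $J(y)$ agree at $y$}\}
\]
is open, and it contains $\Sigma$. For $y\in O$, all members of $J(y)$ define the same unordered partition of the pieces of $F(y)$. Let $\tilde O$ be the set of pairs $(y,\mathcal C)$, where $y\in O$ and $\mathcal C$ is a class of this partition, and put $\pi(y,\mathcal C)=y$.

Each $y_0\in O$ has an open neighbourhood $O_0\subset O\cap\bigcap_{x\in J(y_0)}N_x$ on which $J(y)\subset J(y_0)$ and on which, after one renumbering for each $x$, the class $\cP_{x,j}(y)$ does not depend on $x\in J(y_0)$. The sections $y\mapsto(y,\cP_{x,j}(y))$ split $\pi^{-1}(O_0)$ into finitely many sheets. If two such neighbourhoods share a point $y$, both splittings are given by any one $x\in J(y)$, so on the overlap they differ by a fixed permutation. These sheets therefore define a topology on $\tilde O$ for which $\pi$ is a finite covering.

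For $(y,\mathcal C)\in\tilde O$ and $x\in J(y)$, let $j(x)$ be the index with $\cP_{x,j(x)}(y)=\mathcal C$, and put
\[
G(y,\mathcal C)=\sum_{x\in J(y)}\lambda_x(y)\,G_{x,j(x)}(y).
\]
This set is nonempty and convex. Any piece $C\in\mathcal C$ contains all the sets $G_{x,j(x)}(y)$, so $G(y,\mathcal C)\subset C\subset F(y)$. On the $j$-th sheet over $O_0$, the correspondence $G$ equals the finite sum $\sum_{x\in J(y_0)}\lambda_x(y)G_{x,j}(y)$. Since $D$ is compact, its graph is closed.
\end{proof}

\begin{lemma}\label{inj}
Let $Y$ be a compact space and let $\varphi:Y\to Z$ be continuous. The projection $\Gr(F\circ\varphi)\to Y$ induces an injective map in cohomology.
\end{lemma}

\begin{proof}
Put $F'=F\circ\varphi$ and pull back the objects of Lemma \ref{cover} along $\varphi$. We obtain an open set $O\subset Y$ outside which $F'$ has acyclic values, a finite covering $\pi:\tilde O\to O$, and a correspondence $G$ on $\tilde O$, contained in $F'\circ\pi$, with a closed graph and nonempty convex values.

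Let $\hat Y$ be the disjoint union of the sets $\tilde O$ and $Y\setminus O$. Extend $\pi$ to $\hat Y\to Y$ by the identity on $Y\setminus O$. As a basis of open sets of $\hat Y$, take the open subsets of $\tilde O$ and the sets $\pi^{-1}(W)$ with $W$ open in $Y$. Then $\hat Y$ is Hausdorff and $\pi$ is continuous. To see that $\hat Y$ is compact, consider a net whose image converges to $y\in Y$. If $y\notin O$, the net converges to $y$ in $\hat Y$. If $y\in O$, a subnet lies in one sheet over a neighbourhood of $y$ and converges there.

Define $\hat G=G$ on $\tilde O$ and $\hat G=F'$ on $Y\setminus O$. The values of $\hat G$ are acyclic. Its graph is closed, because $\tilde O$ is open and $\hat G$ is contained in $F'\circ\pi$, with equality outside $\tilde O$. By Proposition \ref{VB}, the projection $\Gr\hat G\to\hat Y$ induces an isomorphism in cohomology.

Let $W\subset Y$ be open and let $f:\pi^{-1}(W)\to\Q$ be locally constant. The average
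\[
\bar f(y)=\frac{1}{|\pi^{-1}(y)|}\sum_{e\in\pi^{-1}(y)}f(e)
\]
is locally constant on $W$. On $W\cap O$ this holds because $\pi$ is a finite covering there. If $y\in W\setminus O$, then $f$ is constant on $\pi^{-1}(W')$ for some neighbourhood $W'$ of $y$, so $\bar f$ is constant on $W'$. Thus $f\mapsto\bar f$ is a sheaf map $\pi_*\Q\to\Q$ which is a left inverse of the canonical map $\Q\to\pi_*\Q$. The fibres of $\pi$ are finite, so $\pi^*$ is injective by Proposition \ref{VB}.

The composite $\Gr\hat G\to\hat Y\to Y$ is therefore injective in cohomology. It factors through the projection $\Gr F'\to Y$, which proves the lemma.
\end{proof}

\begin{lemma}\label{coin}
Let $\Pi$ be a nonempty convex polytope, let $F_i:\Pi\to2^{D_i}$, $i=1,\dots,r$, be shell-regular, and let $g:\prod_{i=1}^rD_i\to\Pi$ be continuous. Then there are $x\in\Pi$ and $y\in\prod_{i=1}^rF_i(x)$ with $x=g(y)$.
\end{lemma}

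\begin{proof}
The case in which $\Pi$ is a point is trivial. Otherwise identify $\Pi$, by a homeomorphism, with the closed unit ball of $\R^n$, $n\geq1$. Let $\varphi$ be a retraction of the sphere $\mathbb S^n=\R^n\cup\{\infty\}$ onto this ball, and put
\[
\Gamma=\Bigl\{(x,y)\in\mathbb S^n\times\prod_{i=1}^rD_i: y_i\in F_i(\varphi(x))\text{ for all }i\Bigr\}.
\]
Adding the coordinates $y_i$ one at a time and applying Lemma \ref{inj} at each step, we see that the projection $\Gamma\to\mathbb S^n$ is injective in cohomology. In particular it is not null-homotopic.

Since $g$ is bounded, the maps $(x,y)\mapsto x-tg(y)$, with $\infty-tg(y)=\infty$, form a homotopy for $0\leq t\leq1$. The map with $t=1$ is thus not null-homotopic, so it takes the value $0$. At such a point $x=g(y)\in\Pi$, and hence $\varphi(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $d\in\prod_{i\in I}D_i$. Consider the pairs $\alpha=(J,(V_i)_{i\in J})$, where $J\subset I$ is finite and $V_i\in\beta_i$. They are directed by enlarging $J$ and shrinking the $V_i$.

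Fix $\alpha$. For $i\in J$, choose a shell-regular $F_i$ contained in $\overline{S_i^{V_i}}$. Choose also an open convex neighbourhood $V_i'\subset V_i$ of $0$ and finitely many points $a_l\in D_i$ such that the sets $a_l-V_i'$ cover $D_i$. A subordinate partition of unity $(\mu_l)$ defines the Schauder map $g_i(y)=\sum_l\mu_l(y)a_l$. It sends $D_i$ into the polytope $\Pi_i=\co\{a_l\}\subset X_i$ and satisfies $g_i(y)-y\in V_i$. For $i\notin J$, put $\Pi_i=\{d_i\}$.

Apply Lemma \ref{coin} to the restrictions of the $F_i$, $i\in J$, to $\Pi=\prod_{i\in I}\Pi_i$, and to the map with coordinates $g_i$ for $i\in J$ and $d_i$ otherwise. Setting $y_i^\alpha=d_i$ for $i\notin J$, we get $x^\alpha\in X$ and $y^\alpha\in\prod_{i\in I}D_i$ with
\[
y_i^\alpha\in\overline{S_i^{V_i}}(x^\alpha),\qquad x_i^\alpha-y_i^\alpha\in V_i\qquad(i\in J).
\]
Along a subnet, $y^\alpha$ converges to some $x^*\in\prod_{i\in I}D_i$. Then $x^\alpha\to x^*$ as well. Fix $i\in I$ and $V\in\beta_i$. Eventually $i\in J$ and $V_i\subset V$, so that $y_i^\alpha\in\overline{S_i^V}(x^\alpha)$. Passing to the limit gives $x_i^*\in\overline{S_i^V}(x^*)$. By Lemma \ref{closure} and condition 1), $x_i^*\in\overline{S_i}(x^*)\subset T_i(x^*)$.
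\end{proof}

By Remark \ref{cases}, Theorem \ref{main} contains Theorem \ref{old} and \cite[Theorem 3.1]{HP}, and Example \ref{roots} shows that the extension is strict. The same remark gives the following statement, which keeps the form of Theorem \ref{old}.

\begin{corollary}
Theorem \ref{old} remains true if the sets $D_i\subset X_i$ are only nonempty and compact, and condition 2) is replaced by the following one: for every $V$ in some basis of neighbourhoods of $0$ in $E_i$, the correspondence $\overline{S_i^V}$ is l.s.c. and has its values in $\cU(m,m-3)$, where $m\geq2$ may depend on $i$ and $V$.
\end{corollary}

Taking $S_i=T_i=F_i$ in Theorem \ref{main}, we get the next result.

\begin{corollary}\label{direct}
Let $X_i$ and $D_i$ be as in Theorem \ref{main}, and let $F_i:X\to2^{D_i}$ be shell-regular for each $i\in I$. Then some $x^*\in X$ satisfies $x_i^*\in F_i(x^*)$ for all $i\in I$. This applies, in particular, if each $F_i$ is continuous and its values are nonempty connected unions of three compact convex sets.
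\end{corollary}

We now show that neither the degree $m-3$ nor the lower semicontinuity can be given up.

\begin{theorem}\label{sharp}
Let $m\geq2$ and $k\geq-1$. Consider the correspondences $F:X\to2^X$ with values in $\cU(m,k)$, where $X$ ranges over the nonempty compact convex subsets of locally convex spaces.

1) All the continuous ones have fixed points if and only if $k\geq m-3$.

2) All the u.s.c. ones have fixed points if and only if $k\geq m-2$.

When the inequality fails, there is a counterexample on an $(m-1)$-simplex whose values are $k$-connected polyhedra.
\end{theorem}

\begin{proof}
Both conditions are sufficient by Corollary \ref{direct}. In 2) the values are acyclic by Lemma \ref{top}, so that case is classical.

Put $n=m-1$. Let
\[
\Delta=\{y\in\R^n:\langle v_j,y\rangle\leq1,\ j=1,\dots,m\}
\]
be a regular simplex with $|v_j|=1/4$. It contains the closed ball of radius $4$ about $0$. For $x\in\Delta$ and $s<\min\{1,\max_{y\in\Delta}\langle x,y\rangle\}$, define
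\[
A(x,s)=\{y\in\partial\Delta:s\leq\langle x,y\rangle\leq1\}.
\]
This correspondence has a closed graph. Each value is the union of its intersections with the $m$ facets, which are convex. Moreover $x\notin A(x,s)$, since $|y|\geq4$ on $\partial\Delta$.

\emph{The shape of the values.} Write $\ell=\langle x,\cdot\rangle$. The polytope $K=\Delta\cap\{s\leq\ell\leq1\}$ has nonempty interior. The set $A(x,s)$ is obtained from $\partial K$ by removing $\intr\Delta\cap\{\ell=s\}$ and $\intr\Delta\cap\{\ell=1\}$. Each of these is either empty or the relative interior of a facet of $K$, and the two facets are disjoint. So $A(x,s)$ is a deformation retract of an $(n-1)$-sphere with zero, one or two points removed.

\emph{The counterexample for 2).} Fix $s_0<\min_{x,y\in\Delta}\langle x,y\rangle$ and put $F_0(x)=A(x,s_0)$. At most one facet is removed, so each value is contractible or equal to $\partial\Delta$. Thus $F_0:\Delta\to2^\Delta$ is u.s.c., has $(m-3)$-connected values, and has no fixed point.

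\emph{Continuity of $A$.} We claim that $A$ is l.s.c. at $(x,s)$ if
\begin{equation}\label{good}
x\neq v_j\quad\text{and}\quad x\neq sv_j\qquad(j=1,\dots,m).
\end{equation}
A point of $A^\circ=\{y\in\partial\Delta:s<\ell(y)<1\}$ belongs to $A(x',s')$ for all $(x',s')$ near $(x,s)$. So it suffices to show that $A^\circ$ is dense in $A(x,s)$. Suppose that $y\in A(x,s)\setminus\cl A^\circ$.

If $\ell(y)=1$, then $y$ is a local, hence global, minimizer of $\ell$ on every facet of $\Delta$ containing $y$. If there are two such facets, they contain all vertices of $\Delta$ between them. Then $\ell\geq1$ on $\Delta$, contrary to $\ell(0)=0$. Otherwise $y$ is in the relative interior of one facet, and $\ell=1$ on that facet. This gives $x=v_j$ for some $j$, contrary to \eqref{good}.

If $\ell(y)=s$, the same argument with maximizers shows that either $\ell\leq s$ on $\Delta$ or $x=sv_j$ for some $j$. Both are excluded, and the claim follows.

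\emph{The counterexample for 1).} Here $k\leq m-4$, so $n\geq2$ and no two of the vectors $v_j$ are parallel. Choose $0<r<1/16$ so that the closed balls $B(v_j,2r)$ are pairwise disjoint and miss the closed set $\{sv_l:s\leq1/2,\ 1\leq l\leq m\}$. On these balls $1/8<|x|<3/8$, and hence $\max_{y\in\Delta}\langle x,y\rangle\geq4|x|>1/2$. Take a continuous function $s:\Delta\to[s_0,1/2]$ which equals $s_0$ outside these balls and $1/2$ on the balls $B(v_j,r)$. Then $x\mapsto A(x,s(x))$ is well defined. Condition \eqref{good} holds except at the points $v_j$; note that $s_0v_j\notin\Delta$ by the choice of $s_0$.

Put $c_j=16v_j\in\Delta$ and $t_j(x)=|x-v_j|/r$, and define
\[
F(x)=\begin{cases}
(1-t_j(x))\,c_j+t_j(x)\,A(x,1/2),&\text{if }x\in B(v_j,r);\\
A(x,s(x)),&\text{if }x\notin\bigcup_jB(v_j,r).
\end{cases}
\]
The two formulas agree where $t_j=1$, and $F(x)$ shrinks to $\{c_j\}$ as $x\to v_j$. So $F:\Delta\to2^\Delta$ is continuous. Its values are unions of $m$ polytopes, with the homotopy type of a point, of $\mathbb S^{n-2}$ or of $\mathbb S^{n-1}$. They are therefore $(m-4)$-connected.

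There is no fixed point outside the balls $B(v_j,r)$. If $x\in B(v_j,r)$, then $\langle x,c_j\rangle\geq1-4r>1/2$. Hence every $y\in F(x)$ satisfies $\langle x,y\rangle\geq1/2>|x|^2$, and $x\notin F(x)$.
\end{proof}

\section{Applications in equilibrium theory}

Let $I$ be a nonempty, possibly infinite, set of agents. Agent $i$ has a set of actions $X_i$, a constraint correspondence $A_i:X\to2^{X_i}$ and a utility function $u_i:X\times X_i\to\R$, where $X=\prod_{j\in I}X_j$. The preference correspondence is $P_i(x)=\{y\in X_i:u_i(x,y)>u_i(x,x_i)\}$.

\begin{definition}
An \emph{equilibrium} of the abstract economy $(X_i,A_i,P_i)_{i\in I}$ is a point $x^*\in X$ with $x_i^*\in A_i(x^*)$ and $A_i(x^*)\cap P_i(x^*)=\emptyset$ for all $i\in I$.
\end{definition}

For $\varepsilon>0$, the value function and the set of $\varepsilon$-best replies are
\[
v_i(x)=\sup_{y\in A_i(x)}u_i(x,y),\qquad
M_i^\varepsilon(x)=\{y\in A_i(x):u_i(x,y)\geq v_i(x)-\varepsilon\}.
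\]
In the next theorem the utilities may be discontinuous, and neither the constraint sets nor the sets of best replies need be acyclic. Local maximizers are understood in the non-strict sense. The link between condition 5) and the lower semicontinuity of level sets goes back to I. Zang and M. Avriel \cite{ZA}.

\begin{theorem}\label{eq}
Suppose that the following conditions hold for each $i\in I$:

1) $X_i$ is a nonempty compact convex subset of a locally convex space;

2) $A_i$ has a closed graph and nonempty values, and the function $u_i$ is upper semicontinuous on $\Gr A_i$;

3) for every $c\in\R$, the correspondence $x\mapsto\{y\in A_i(x):u_i(x,y)>c\}$ is l.s.c.;

4) there are $m_i\geq2$ and $\delta_i>0$ such that $M_i^\varepsilon(x)\in\cU(m_i,m_i-3)$ for all $x\in X$ and $0<\varepsilon<\delta_i$;

5) for every $x$ at which one of these sets is not acyclic, each local maximizer of $u_i(x,\cdot)$ on $A_i(x)$ is a global maximizer on $A_i(x)$.

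Then the abstract economy has an equilibrium.
\end{theorem}

\begin{proof}
By 1) and 2), the supremum defining $v_i$ is attained. The set $\{v_i\geq c\}$ is the projection of the compact set $\{(x,y)\in\Gr A_i:u_i(x,y)\geq c\}$, so it is closed. By 3), the set $\{v_i>c\}$ is open. Hence $v_i$ is continuous, and $M_i^\varepsilon$ has a closed graph and nonempty values.

Let $0<\varepsilon<\delta_i$ and suppose that $M_i^\varepsilon(x)$ is not acyclic. Let $W$ be an open set containing a point $y\in M_i^\varepsilon(x)$. There is $y'\in W\cap A_i(x)$ with $u_i(x,y')>v_i(x)-\varepsilon$. Indeed, if $y$ itself does not satisfy this inequality, then it is not a global maximizer, and by 5) it is not a local one. Choose $c$ with $u_i(x,y')>c>v_i(x)-\varepsilon$. For $x'$ near $x$ we have $c>v_i(x')-\varepsilon$, and by 3) some $y''\in W\cap A_i(x')$ satisfies $u_i(x',y'')>c$. Thus $M_i^\varepsilon$ is l.s.c. at $x$. Together with 4), this shows that $M_i^\varepsilon$ is shell-regular.

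By Corollary \ref{direct}, for every family $(\varepsilon_i)_{i\in I}$ with $0<\varepsilon_i<\delta_i$, the compact set
\[
\{x\in X:x_i\in M_i^{\varepsilon_i}(x)\text{ for all }i\in I\}
\]
is nonempty. These sets shrink as the $\varepsilon_i$ decrease, so they have the finite intersection property. A common point $x^*$ satisfies $x_i^*\in A_i(x^*)$ and $u_i(x^*,x_i^*)=v_i(x^*)$ for all $i$. It is therefore an equilibrium.
\end{proof}

\begin{remark}
Conditions 2) and 3) hold if $u_i$ is continuous and $A_i$ is continuous with nonempty closed values. If in addition $A_i(x)$ is convex and $u_i(x,\cdot)$ is quasi-concave, then 4) holds and 5) is vacuous. So Theorem \ref{eq} contains the classical existence theorem for continuous quasi-concave games with constraints.
\end{remark}

Condition 5) cannot be omitted for any $m\geq2$.

\begin{example}
Take one agent, with $X=\Delta$ as in the proof of Theorem \ref{sharp}, the constant constraint set $\partial\Delta$, and $u(x,y)=\min\{0,1-\langle x,y\rangle\}$. Then $v=0$ and $M^\varepsilon(x)=F_0(x/(1+\varepsilon))\in\cU(m,m-3)$. Conditions 1)--4) hold. An equilibrium would be a fixed point of $F_0$, so there is none.
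\end{example}

\section{Generalized multiobjective games and the existence of Pareto equilibrium}

We use the model of W. K. Kim and X. P. Ding \cite{KD}, which is also studied in \cite{Pat}. Player $i\in I$ has a strategy set $X_i$, a constraint correspondence $A_i:X\to2^{X_i}$, and a vector of costs $T^i:X\to\R^{k_i}$. We write $(x_{-i},y)$ for the point obtained from $x$ by replacing $x_i$ with $y$.

\begin{definition}
Let $x^*\in X$ satisfy $x_i^*\in A_i(x^*)$ for all $i$. It is a \emph{Pareto equilibrium} if there are no $i\in I$ and $y\in A_i(x^*)$ with
\[
T^i(x^*)-T^i(x^*_{-i},y)\in\R_+^{k_i}\setminus\{0\}.
\]
It is a \emph{weak Pareto equilibrium} if there are no such $i$ and $y$ for which this difference lies in $\intr\R_+^{k_i}$.
\end{definition}

The usual scalarization gives the following consequence of Theorem \ref{eq}.

\begin{corollary}
Let $W_i\in\R_+^{k_i}\setminus\{0\}$, and suppose that conditions 1)--5) of Theorem \ref{eq} hold with $u_i(x,y)=-W_i\cdot T^i(x_{-i},y)$ for each $i\in I$. Then the game has a weak Pareto equilibrium. If $W_i\in\intr\R_+^{k_i}$ for all $i$, it has a Pareto equilibrium.
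\end{corollary}

\begin{proof}
Theorem \ref{eq} gives $x^*$ such that $x_i^*\in A_i(x^*)$ and
\[
W_i\cdot\bigl(T^i(x^*)-T^i(x^*_{-i},y)\bigr)\leq0\qquad(i\in I,\ y\in A_i(x^*)).
\]
Now $W_i\cdot z>0$ for every $z\in\intr\R_+^{k_i}$. If $W_i\in\intr\R_+^{k_i}$, the same holds for every $z\in\R_+^{k_i}\setminus\{0\}$. Both assertions follow.
\end{proof}

\end{document}
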